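# Sharp ε-Uniform Rates of DeepONets with a Shallow ReLU Trunk for Transversal Flows onto Curved Walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one-dimensional convection–diffusion problems, Du, Huang and Li obtained DeepONets with a shallow ReLU trunk of width $W$ whose $L^2$ error is $O(W^{-s})$ for every $s<2$, uniformly in the diffusion parameter $\varepsilon$. We determine how much of this rate survives on curved walls in dimension $d\ge2$. Consider a smooth problem whose flow is transversal to the boundary and crosses the domain in finite time. If the outflow boundary has one strictly concave point, the best $\varepsilon$-uniform error has exact order $W^{-1/(2(d-1))}$. If the outflow boundary is strictly convex and $d\in\{2,3\}$, the exact order is $W^{-1/(d-1)}$. Thus reversing the flow in an annulus squares the order of the required width. The lower bounds allow arbitrary weights and arbitrary branch nets, and they only need hypotheses along a single trajectory.

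## 1. Introduction

When a small parameter $\varepsilon$ multiplies the diffusion term of a convection–diffusion equation, the solution forms a layer of width $\varepsilon$ along the outflow boundary. A numerical method is robust if its error bound does not deteriorate as $\varepsilon\to0$. Mesh-based methods achieve this by aligning thin elements with the wall [16].

Neural networks offer a mesh-free alternative. Du, Huang and Li [4] studied DeepONets [10] for the map from the source term to the solution in one dimension. Their trunk has one hidden ReLU layer with breakpoints on a Shishkin mesh. In terms of its width $W$, their estimate gives the $\varepsilon$-uniform rate $W^{-s}$ for every $s<2$. They also report an experiment on a square, and expect the approach to extend to higher dimensions. Later work proved robust rates for deep networks on an interval [12, 15]. Other work added layer functions to the network by hand [3, 23], with experiments on a curved domain in [23].

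The available lower bounds do not show what a curved layer costs. The spectral bound of [8] concerns the number of trunk outputs, and for smooth inputs it decays faster than any power. The bounds of [19, 24] are worst cases over classes defined by coefficient constraints; in [24] they depend on the boundary geometry of a convex domain. Closest to our question are the lower bounds for radial targets [5, 7, 13, 18, 22], which rest on estimates for sums of ridge functions with general profiles. Such estimates cannot give our result. The layer lies on one side of the wall, the network is unconstrained on the other side, and general ridge functions can exploit this freedom (Example 5.3).

In this paper we consider
$$
-\varepsilon\Delta u+b\cdot\nabla u+qu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad 0<\varepsilon\le1. \tag{1.1}
$$
Here $\Omega\subset(0,1)^d$ is a Lipschitz domain, $d\ge2$, the coefficients $b,q$ are smooth, and $q\ge q_0>0$. We use the input measure, error norm and trunk architecture of [4]. For transversal flows, defined in Section 2.2, we prove the following, with no logarithmic gaps.

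| Outflow boundary | Width at which the layer starts to be resolved | Best $\varepsilon$-uniform error |
|---|---|---|
| strictly convex, $d\in\{2,3\}$ | $\varepsilon^{-(d-1)/2}$ | $W^{-1/(d-1)}$ |
| has a concave point, $d\ge2$ | $\varepsilon^{-(d-1)}$ | $W^{-1/(2(d-1))}$ |

The main result is the concave lower bound. The difficulty is that clusters of neurons with huge weights may almost cancel inside $\Omega$. We prove a stability estimate showing that such cancellation gains at most a fixed power of the number of neurons in the cluster.

Several ingredients are borrowed. The layer expansion is classical [9, 21]. The upper bounds use Maurey's sampling argument [1] and its stratified form [11]. Our test functions are localized ridgelets [2]. The convex lower bound counts affine pieces, as in [18]. The product in Appendix 7.3 is modelled on a device of Halász from power sum theory [20].

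Section 2 fixes the setting. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 contains examples, and Section 6 lists what remains open. The longer lemmas are proved in the Appendix (Section 7).

## 2. Preliminaries

We write $n=d-1$ and $X=(x,y)\in\mathbb R^n\times\mathbb R$. We also set $\langle X\rangle=1+|X|$ and
$$\|\Psi\|_m=\max_{|\sigma|\le m}\sup_X\langle X\rangle^m|\partial^\sigma\Psi(X)|.$$
Constants $c,C$, and those hidden in $\lesssim$, never depend on $\varepsilon$, $W$ or the network.

### 2.1. DeepONets

Let $\mathscr G_\varepsilon:f\mapsto u$ be the solution operator of (1.1). The maximum principle gives $\|\mathscr G_\varepsilon f\|_\infty\le\|f\|_\infty/q_0$.

As in [4], $f$ is drawn from the centered Gaussian measure $\mu$ whose covariance is the periodized RBF kernel, here on $[0,1]^d$. We use two properties of $\mu$. First, $\mathbb E\|f\|_{C^k}^2<\infty$ for every $k$. Second, the constant Fourier mode has positive variance and is independent of the other modes.

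A DeepONet has the form $\mathscr N(f)=\tau_0+\sum_k\mathscr A_k(f)\tau_k$, where the branch net $\mathscr A$ reads finitely many point values of $f$. We assume that the trunk $(\tau_k)$ has one hidden ReLU layer of width $W$. Every output then belongs to
$$\Sigma_W=\Big\{a_0+\sum_{i=1}^Wa_i(w_i\cdot X+t_i)_+\Big\}.$$
Define
$$
\mathscr E(\varepsilon,W)=\inf_{\mathscr N}\Big(\mathbb E_{f\sim\mu}\|\mathscr G_\varepsilon f-\mathscr N(f)\|^2_{L^2(\Omega)}\Big)^{1/2},\qquad \mathscr E(W)=\sup_{0<\varepsilon\le1}\mathscr E(\varepsilon,W).
$$
The network may depend on $\varepsilon$. Its weights, its sensors, its branch net and its number of trunk outputs are unrestricted.

**Lemma 2.1.** *If $V$ is the span of $W$ fixed neurons, then, with distances in $L^2(\Omega)$,*
$$\mathbb E\operatorname{dist}(\mathscr G_\varepsilon f,\Sigma_W)^2\le\mathscr E(\varepsilon,W)^2\le\mathbb E\operatorname{dist}(\mathscr G_\varepsilon f,V)^2 .$$

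*Proof.* The first inequality is immediate. For the second, take a basis of $V$ as the trunk. Let the branch compute the coordinates of the orthogonal projection of $\mathscr G_\varepsilon I_mf$ onto $V$, where $I_m$ is trigonometric interpolation on a uniform grid. This map is linear in the sensor values, so a ReLU net realizes it exactly. Finally, $\mathbb E\|f-I_mf\|_\infty^2\to0$ as the grid is refined. ∎

### 2.2. Prior Estimate

Let $\nu$ be the outer normal. We call $p\in\partial\Omega$ a *regular outflow point* if:

- $\partial\Omega$ is smooth near $p$, and $b\cdot\nu>0$ at $p$;
- the backward trajectory of $b$ from $p$ stays in $\Omega$ until it reaches, in finite time, a smooth part of $\partial\Omega$ where $b\cdot\nu<0$.

The flow is *transversal* if $\partial\Omega$ is smooth, $b\cdot\nu\ne0$ on $\partial\Omega$, and every trajectory leaves $\overline\Omega$ in finite time in both directions. In that case every point of the outflow boundary $\Gamma=\{b\cdot\nu>0\}$ is regular.

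Near a smooth boundary point $p$, choose Cartesian coordinates in which
$$p=0,\qquad\Omega=\{y>\gamma(x)\}\ \text{locally},\qquad\gamma(0)=0,\quad\nabla\gamma(0)=0. \tag{2.1}$$
The point is *convex* if $D^2\gamma(0)$ is positive definite, and *concave* if it is negative definite. For instance, all points on a spherical obstacle are concave. We call $\Gamma$ *strictly convex* if all its points are convex and it bounds a convex set containing $\Omega$.

For $X$ near the outflow boundary, let $X'$ be the nearest boundary point and let $\varrho(X)$ be the signed distance, positive in $\Omega$. Put $\kappa_0=b\cdot\nu$. Let $u_0$ solve $b\cdot\nabla u_0+qu_0=f$ with zero inflow data.

**Lemma 2.2** (cf. [9, 21]). *Let $f$ be smooth and $u=\mathscr G_\varepsilon f$.*

*(a) Near a regular outflow point, $u=u_0-u_0(X')e^{-\kappa_0(X')\varrho/\varepsilon}+O(\varepsilon)$, uniformly in $X$.*

*(b) If the flow is transversal, then for every $k$ there is $k'$ such that*
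$$u=v+w,\qquad w=\chi(\varrho)\,\mathcal P_\varepsilon(X',\varrho/\varepsilon)\,e^{-\kappa_0(X')\varrho/\varepsilon}.$$
*Here $\chi$ is a fixed cutoff to a collar of $\Gamma$, and $\mathcal P_\varepsilon(X',\cdot)$ is a polynomial of degree at most $k'$. Its coefficients and $v$ are linear in $f$ and have $C^k$ norms $\lesssim\|f\|_{C^{k'}}$.*

The proof is recalled in Appendix 7.1.

## 3. Approximation Error

### 3.1. Error Estimate

**Theorem 3.1.** *Let $d\ge2$ and let the flow be transversal. For $0<\varepsilon\le1$ and $W\ge1$,*
$$\mathscr E(\varepsilon,W)\lesssim W^{-\frac12-\frac1d}+\varepsilon^{1/2}\big(1+W\varepsilon^{n}\big)^{-1/2}.$$
*If $\Gamma$ is also strictly convex, then*
$$\mathscr E(\varepsilon,W)\lesssim W^{-\frac12-\frac1d}+\varepsilon^{1/2}\big(1+W\varepsilon^{n/2}\big)^{-\frac12-\frac1d}.$$

### 3.2. Proof of Theorem 3.1

We cut the layer into pieces of tangential size $\sqrt\varepsilon$, rescale each piece, and approximate it by an unbiased random network. The sampling step is proved in Appendix 7.2.

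**Lemma 3.2.** *There are integers $J_0,m_0$, depending only on $d$, with the following property. Let*
$$\mathcal K=\{\partial_y^{J_0}\Phi:\|\Phi\|_{m_0}\le1\}$$
*and $k\ge1$. In each case below there are random neurons, chosen independently of $\phi$, and a random linear map $S$ into their span. For all $\phi\in\mathcal K$ it satisfies $\mathbb ES\phi=\phi$ and the stated bound.*

*(a) With $4k$ neurons, $\mathbb E\|\phi-S\phi\|^2_{L^2(\{|x|\le R\})}\lesssim R^n/k$ for all $R>0$.*

*(b) With at most $k$ neurons, $\mathbb E\|\phi-S\phi\|^2_{L^2(\Pi)}\le C_\Pi k^{-1-2/d}$ on each paraboloid $\Pi=\{y\ge c|x|^2-1/c\}$, $c>0$.*

**Lemma 3.3.** *If the flow is transversal, then on $\Omega$*
$$\mathscr G_\varepsilon f=\phi_0+\sum_{i=1}^{I}\phi_i\circ A_i,\qquad I\lesssim\varepsilon^{-n/2}.$$
*Each $\phi_i$ is linear in $f$ and lies in $C\|f\|_{C^{k'}}\mathcal K$, for a fixed $k'$. The map $A_i$ is $(x,y)\mapsto(x/\sqrt\varepsilon,y/\varepsilon)$ in the coordinates (2.1) at a point $p_i\in\Gamma$ independent of $f$. Moreover,*
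$$\|\mathscr G_\varepsilon f-\phi_0\|_{L^2(\Omega)}\lesssim\varepsilon^{1/2}\|f\|_{C^{k'}}.$$

*Proof.* Apply Lemma 2.2(b) with $k=m_0$, and normalize $\|f\|_{C^{k'}}=1$. If $\varepsilon$ exceeds a fixed small constant, absorb $w$ into $v$ and take $I=0$.

Otherwise, continue the formula for $w$ across $\Gamma$ and cut it off smoothly in $-1\le\varrho/\varepsilon\le0$. Split it into pieces $\theta_i(X')w$, where $(\theta_i)$ is a smooth partition of unity on $\Gamma$ at scale $\sqrt\varepsilon$ with centers $p_i$. On the support of the $i$th piece,
$$|x|\lesssim\sqrt\varepsilon,\qquad|y-\varrho|\lesssim\varepsilon,\qquad|\nabla_x\varrho|\lesssim\sqrt\varepsilon .$$
So all derivatives of positive order of $\varrho/\varepsilon$ and $X'/\sqrt\varepsilon$ are bounded in the rescaled variables. The rescaled piece $w_i$ is therefore supported in $\{|x|\le C,\ y\ge-C\}$, and its derivatives up to order $m_0$ are $O(e^{-cy})$.

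Choose $\eta_j\in C_c^\infty(-C'-1,-C')$ with $\int y^l\eta_j\,dy=\delta_{jl}$ for $0\le j,l<J_0$. Set
$$\phi_i=w_i-\sum_{j<J_0}\eta_j(y)\int t^jw_i(x,t)\,dt .$$
For large fixed $C'$ and small $\varepsilon$, the correction is supported outside $A_i\Omega$. The first $J_0$ moments of $\phi_i$ in $y$ vanish. Hence its $J_0$-fold primitive also decays exponentially, and $\phi_i\in C\mathcal K$.

To obtain $\phi_0$, extend $v$ linearly to a compactly supported function and correct its moments outside $[0,1]^d$ in the same way. The last assertion is the bound $\|w\|_{L^2(\Omega)}\lesssim\varepsilon^{1/2}$. ∎

*Proof of Theorem 3.1.* Approximate $\phi_0$ by Lemma 3.2(b) and discard the other pieces. The expected squared error is $\lesssim(W^{-1-2/d}+\varepsilon)\|f\|_{C^{k'}}^2$.

If $W\ge C\varepsilon^{-n/2}$ with $C$ large, we can instead give half of the neurons to $\phi_0$ and take $k\asymp W\varepsilon^{n/2}$ for each other piece. Sample the pieces independently. Their errors are centered, so their variances add.

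The Jacobian of $A_i^{-1}$ is $\varepsilon^{1+n/2}$, and $A_i\Omega\subset\{|x|\lesssim\varepsilon^{-1/2}\}$. Up to the factor $C\|f\|^2_{C^{k'}}$, Lemma 3.2(a) bounds the total variance of the layer pieces by
$$\varepsilon^{-n/2}\cdot\varepsilon^{1+n/2}\cdot\frac{\varepsilon^{-n/2}}{W\varepsilon^{n/2}}=\frac{\varepsilon}{W\varepsilon^n}.$$
If $\Gamma$ is strictly convex, then $\Omega\subset\{y\ge c|x|^2\}$ in the coordinates at each $p_i$, with a uniform $c$. This paraboloid is invariant under $A_i$, so Lemma 3.2(b) gives the total variance $\varepsilon(W\varepsilon^{n/2})^{-1-2/d}$.

Now average over $f\sim\mu$. The neurons do not depend on $f$, so by Fubini's theorem some realization of them satisfies the averaged bound. Use the better of the two constructions and apply Lemma 2.1. ∎

## 4. Lower Bounds

### 4.1. Main Results

The next theorem does not require a transversal flow.

**Theorem 4.1.** *Let $p$ be a regular outflow point. In each of the following cases there is $c>0$ such that $\mathscr E(\varepsilon,W)\ge c\,\varepsilon^{1/2}$ for all $\varepsilon\le c$ and all $W$ in the stated range:*

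*(a) $p$ is concave, $d\ge2$, and $W\le c\,\varepsilon^{-(d-1)}$;*

*(b) $p$ is convex, $d\in\{2,3\}$, and $W\le c\,\varepsilon^{-(d-1)/2}$.*

The layer itself has $L^2$ norm of order $\varepsilon^{1/2}$. Below these widths, the error therefore stays comparable to the size of the whole layer.

**Theorem 4.2.** *Let the flow be transversal.*

*(a) If $d\ge2$ and $\Gamma$ has a concave point, then $\mathscr E(W)\asymp W^{-1/(2(d-1))}$.*

*(b) If $d\in\{2,3\}$ and $\Gamma$ is strictly convex, then $\mathscr E(W)\asymp W^{-1/(d-1)}$.*

*Proof.* For the lower bounds, take $\varepsilon$ in Theorem 4.1 to be a small multiple of $W^{-1/n}$ in case (a), and of $W^{-2/n}$ in case (b). For the upper bounds, use Theorem 3.1 with $(1+t)^{-1/2}\le t^{-1/(2n)}$ and $(1+t)^{-1/2-1/d}\le t^{-1/n}$. Note also that $\frac12+\frac1d\ge\frac1n$. ∎

Theorem 4.1 follows from a statement about individual functions.

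**Proposition 4.3.** *In the coordinates (2.1), suppose that near $0$ in $\Omega$*
$$u_\varepsilon=v-w_\varepsilon+O(\varepsilon),\qquad w_\varepsilon=a(X)e^{-\kappa(X)(y-\gamma(x))/\varepsilon}.$$
*Assume that $v,a,\kappa$ are smooth and independent of $\varepsilon$, with $a(0)\ne0$ and $\kappa(0)>0$. Then there is $c>0$ such that*
$$\operatorname{dist}(u_\varepsilon,\Sigma_W)\ge c\,\varepsilon^{1/2}\qquad(\varepsilon\le c)$$
*in each of the cases (a) and (b) of Theorem 4.1.*

*Proof of Theorem 4.1.* For $f\equiv1$ we have $u_0(p)>0$. Hence $u_0(p)$ is a nondegenerate Gaussian variable under $\mu$, and is almost surely nonzero. The quotient $\varrho/(y-\gamma(x))$ is smooth and positive near $p$. By Lemma 2.2(a), Proposition 4.3 applies for almost every $f$, with a constant $c(f)>0$.

The sets of $f$ for which its conclusion holds with $c=1/j$ are closed in the uniform norm and increase with $j$. So one of them has measure at least $1/2$. Lemma 2.1 completes the proof. ∎

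### 4.2. Proof Overview

It remains to prove Proposition 4.3. Fix a small $r_0<1$ such that the hypothesis holds on
$$U=\{|x|<r_0,\ \gamma(x)<y<r_0\}\subset\Omega.$$
We may assume that on $\overline U$ we have $|\nabla\gamma|\le1$, the Hessian $D^2\gamma$ is uniformly definite, and $|a|,\kappa\ge c$. Extend $v$ to a function in $C_c^\infty(\mathbb R^d)$. The $O(\varepsilon)$ term is $o(\varepsilon^{1/2})$, so we may take $u_\varepsilon=v-w_\varepsilon$ on $U$.

For $z=(\alpha,\beta)\in\mathbb R^n\times\mathbb R$, put $\ell_z(x)=\alpha\cdot x+\beta$. Let $H_z$ be the hyperplane $y=\ell_z(x)$.

The convex case is a counting argument. In the concave case, a thin plate lying on a tangent plane stays inside $\Omega$ over a distance of order one. There are about $\varepsilon^{-n}$ almost orthogonal plates of this kind, and each one detects the layer. We show that a narrow network with small error responds only weakly to most of them.

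#### 4.2.1. Proof of Proposition 4.3 at a convex point

For $|x|\le r_0/2$, let $I_x$ be the vertical segment $\gamma(x)<y<\gamma(x)+\varepsilon$. The hyperplane $H_z$ meets $I_x$ exactly when $-\varepsilon<(\gamma-\ell_z)(x)<0$.

Use polar coordinates about the minimizer of $\gamma-\ell_z$ on the closed ball $|x|\le r_0/2$. The radial derivative at distance $s$ is at least $cs$. So on each ray the condition holds on an interval $(s_1,s_2)$ with $s_2^2-s_1^2\lesssim\varepsilon$. For $n\in\{1,2\}$, the set of such $x$ has measure $\lesssim\varepsilon^{n/2}$.

A neuron with a vertical hyperplane is constant on each $I_x$. Hence, if $W\le c\varepsilon^{-n/2}$ with $c$ small, every $N\in\Sigma_W$ is affine on $I_x$ for at least half of the ball.

In the variable $t=(y-\gamma(x))/\varepsilon$, we have $u_\varepsilon=v-ae^{-\kappa t}+O(\varepsilon)$ on $I_x$, with $v,a,\kappa$ frozen at $(x,\gamma(x))$. For small $\varepsilon$, its distance from the affine functions in $L^2(0,1)$ is bounded below. Integrating in $x$ gives $\|u_\varepsilon-N\|^2_{L^2(U)}\gtrsim\varepsilon$. ∎

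#### 4.2.2. Stability of the outer weights

Fix the integers
$$L=12d+7,\qquad P=L+d+1,\qquad M=nP+d+1,\qquad J=P+M+2d+1 .$$
Constants in this subsection depend only on $d$, and $\varepsilon\le1/20$. Define
$$T\phi(z)=\int\phi(x,\ell_z(x))\,dx.$$
For $N\in\Sigma_W$, the distribution $\partial_y^2N$ is a sum of at most $W$ terms $h_i\,\delta(y-\ell_{z_i}(x))$. We call the points $z_i=(\alpha_i,\beta_i)$ *atoms* and put $h=\sum_ih_i\delta_{z_i}$. Then
$$\int N\,\partial_y^2\phi\,dX=\langle h,T\phi\rangle,\qquad\phi\in C_c^2(\mathbb R^d). \tag{4.1}$$

**Lemma 4.4.** *If $\Psi$ is supported in $\{|x|\le1\}$, then*
$$|\partial^\sigma T(\partial_y^j\Psi)(z)|\le C_{j,\sigma}\|\Psi\|_{j+|\sigma|}\langle z\rangle^{-j}.$$

*Proof.* Since $\partial_\beta T=T\partial_y$ and $\partial_{\alpha_i}T=Tx_i\partial_y$, it suffices to treat $\sigma=0$. The case $|z|\le1$ is trivial. If $|\beta|\ge2|\alpha|$, then $|\ell_z(x)|\ge|z|/3$ for $|x|\le1$, and we use the decay of $\partial_y^j\Psi$. Otherwise $|\alpha|\ge|z|/3$. Integration by parts gives $|\alpha|\,T\partial_y\Psi=-T(\frac{\alpha}{|\alpha|}\cdot\nabla_x\Psi)$, and we apply this identity $j$ times. ∎

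A *plate with index $Q\in\mathbb Z^n$* is a function
$$\phi(x,y)=(\partial_y^d\Psi)\big(x,(y-\ell_z(x))/\varepsilon\big),\qquad|\alpha/\varepsilon-Q|\le d,$$
where $\Psi$ is supported in $\{|x|\le1,\ |y|\le20\}$. Its *amplitude* is $\|\Psi\|_{C^{2d+2}}$.

**Lemma 4.5.** *Let $(\phi_Q)$ be finitely many plates with distinct indices $Q$ and amplitudes at most one. For every $e\in L^2(\mathbb R^d)$,*
$$\sum_Q\Big|\int e\,\partial_y^2\phi_Q\Big|^2\lesssim\varepsilon^{-3}\|e\|_{L^2}^2 .$$

*Proof.* Let $\phi_Q$ be defined by $\Psi_Q$ and $z_Q$. The substitution $y=\ell_{z_Q}(x)+\varepsilon t$ gives
$$\int\partial_y^2\phi_Q\,\partial_y^2\phi_{Q'}=\varepsilon^{-3}\int_{-20}^{20}T(\partial_y^d\Theta_t)\Big(\frac{z_Q-z_{Q'}}\varepsilon\Big)dt,$$
where $\Theta_t(x,y)=(\partial_y^{d+2}\Psi_Q)(x,t)\,(\partial_y^2\Psi_{Q'})(x,t+y)$. Since $\|\Theta_t\|_d\lesssim1$, Lemma 4.4 bounds this by $C\varepsilon^{-3}\langle Q-Q'\rangle^{-d}$. This bound is summable over $\mathbb Z^{d-1}$. By Schur's test, the Gram matrix has norm $\lesssim\varepsilon^{-3}$. ∎

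The next lemma is where we use that a ReLU network has finitely many atoms. It requires no separation between them. Its proof is in Appendix 7.3.

**Lemma 4.6.** *Let $k\ge1$, $0<r\le1$ and $\Lambda\ge k/r$. Let $Z\subset\{|z|<3\}$ have at most $k$ points. Let $F$ be supported in $\{|z|\le1\}$, with $\|F\|_{C^L}\le1$. Then there is $\Psi$, supported in $\{|x|\le r,\ |y|\le10\}$, such that with $\phi=\partial_y^d\Psi$:*

*(i) $\|\Psi\|_{C^{2d+2}}\lesssim\Lambda^{L-1}$;*

*(ii) $T\phi=F$ on $Z$;*

*(iii) $T\phi$ is smooth for $|z|>2$, and there $|\partial^\sigma T\phi(z)|\lesssim\Lambda^{-1}\langle z\rangle^{-J}$ for $|\sigma|\le L$.*

Let $k_Q$ be the number of atoms with $|\alpha_i/\varepsilon-Q|\le d+12$. Then $\sum_Qk_Q\lesssim W$. Let $B_Q$ be the supremum of $|\int N\partial_y^2\phi|$ over plates supported in $U$ with index $Q$ and amplitude at most one.

For $0<r\le1$, call $(z,r)$ *admissible* if for some $x_0$
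$$\{|x-x_0|\le2r,\ |y-\ell_z(x)|\le2r\}\subset U. \tag{4.2}$$
Decreasing $r$ preserves admissibility. Call a function $E$ on $\mathbb R^d$ a *$(z,r)$-packet* if:

- $(\varepsilon r)^{|\sigma|}|\partial^\sigma E(z')|\le\langle(z'-z)/(\varepsilon r)\rangle^{-J}$ for all $z'$ and $|\sigma|\le L$;
- the pair $\big(z',\,r/(2\langle\alpha'-\alpha\rangle)\big)$ is admissible whenever $E(z')\ne0$.

**Lemma 4.7.** *Let $Q_0\in\mathbb Z^n$, and let $E$ be a $(z,r)$-packet with $\alpha=\varepsilon Q_0$. Then*
$$|\langle h,E\rangle|\lesssim r^{-P}\max_Q\,\langle Q-Q_0\rangle^{-M}k_Q^PB_Q .$$

*Proof.* Let $A(z,r)$ be the supremum of $|\langle h,F\rangle|$ over all $F$ supported in $\{|z'-z|\le\varepsilon r\}$ with $\|F(z+\varepsilon r\,\cdot)\|_{C^L}\le1$. Put
$$A_*=\sup_{(z,r)\text{ admissible}}r^P\langle\alpha/\varepsilon-Q_0\rangle^{-M}A(z,r).$$
This is finite, because it is at most $\sum_i|h_i|$.

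*Step 1.* We claim that every $(z,r)$-packet $E$, with arbitrary $z$, satisfies
$$|\langle h,E\rangle|\lesssim r^{-P}\langle\alpha/\varepsilon-Q_0\rangle^MA_* . \tag{4.3}$$
Split $E$ smoothly over the regions $2^{j-1}\le\langle(z'-z)/(\varepsilon r)\rangle\le2^{j+1}$, $j\ge0$. Put $r_j=2^{-j-2}r$. With a lattice partition of unity, split the $j$th part into $O(4^{jd})$ pieces whose supports have diameter at most $\varepsilon r_j$.

For each nonzero piece, choose a point $z'$ where it does not vanish. Then $\langle\alpha'-\alpha\rangle\le2^{j+1}$, so $(z',r_j)$ is admissible. Also $|\alpha'-\alpha|/\varepsilon\le2^{j+1}$. The piece therefore contributes at most
$$C2^{-jJ}A(z',r_j)\lesssim2^{-j(J-P-M)}\,r^{-P}\langle\alpha/\varepsilon-Q_0\rangle^MA_* .$$
Since $J-P-M>2d$, summation proves (4.3).

*Step 2.* We now bound $A_*$. Let $(z,r)$ be admissible, with $x_0$ as in (4.2), and let $F$ be as in the definition of $A(z,r)$. Choose $Q$ with $|\alpha/\varepsilon-Q|\le d$. If $k_Q=0$, then $\langle h,F\rangle=0$, so assume $k_Q\ge1$.

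In the coordinates $\tilde x=x-x_0$, $\tilde y=(y-\ell_z(x))/(2\varepsilon r)$, the hyperplane $H_{z'}$ has parameter
$$\tilde z=\frac{(\alpha'-\alpha,\ \beta'-\beta+(\alpha'-\alpha)\cdot x_0)}{2\varepsilon r}.$$
Because $|x_0|\le1$, we have $\frac14|z'-z|\le\varepsilon r|\tilde z|\le|z'-z|$. So, as a function of $\tilde z$, $F$ is supported in the unit ball and has bounded $C^L$ norm. At most $k_Q$ atoms have $|\tilde z|<3$.

Apply Lemma 4.6 to these atoms with $\Lambda=Kk_Q/r$, where $K\ge1$ will be chosen. Let $\phi$ be the resulting function, written in the original coordinates. It is supported in
$$\{|x-x_0|\le r,\ |y-\ell_z(x)|\le20\varepsilon r\}\subset U. \tag{4.4}$$
It is a plate with index $Q$ and amplitude $\lesssim r^{-d-2}\Lambda^{L-1}\le\Lambda^P$.

Let $\zeta(\tilde z)$ be a fixed smooth function that vanishes near $\{|\tilde z|\le2\}$ and equals $1$ for $|\tilde z|\ge3$. By (ii) and the support of $F$, we have $F=T\phi-\zeta T\phi$ at every atom. Hence (4.1) gives
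$$\langle h,F\rangle=\int N\partial_y^2\phi-\langle h,\zeta T\phi\rangle .$$

We check that $\zeta T\phi$ is $C/K$ times a $(z,r)$-packet. The derivative bounds follow from (iii). If $T\phi(z')\ne0$, then $H_{z'}$ meets the set (4.4) above some point $x_1$. Put $r'=r/(2\langle\alpha'-\alpha\rangle)$. If $|x-x_1|\le2r'$ and $|y-\ell_{z'}(x)|\le2r'$, then $|x-x_0|\le2r$ and
$$|y-\ell_z(x)|\le2r'+2r'|\alpha'-\alpha|+20\varepsilon r\le2r.$$
So $(z',r')$ is admissible, as required.

Applying (4.3), we obtain
$$r^P\langle\alpha/\varepsilon-Q_0\rangle^{-M}A(z,r)\le CK^P\langle Q-Q_0\rangle^{-M}k_Q^PB_Q+CK^{-1}A_* .$$
Choose $K=2C$ and take the supremum over $(z,r)$. Since $A_*$ is finite, the last term can be absorbed. Thus $A_*\lesssim\max_Q\langle Q-Q_0\rangle^{-M}k_Q^PB_Q$, and (4.3) gives the lemma. ∎

#### 4.2.3. Proof of Proposition 4.3 at a concave point

Let $N\in\Sigma_W$ with $W\le\varepsilon^{-n}$. We may assume $\|u_\varepsilon-N\|_{L^2(U)}\le\varepsilon^{1/2}$. Then $\|N-v\|_{L^2(U)}\lesssim\varepsilon^{1/2}$.

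For a plate of amplitude at most one, $d+2$ integrations by parts give $|\int v\,\partial_y^2\phi|\lesssim\varepsilon^{d+1}$. Applying Lemma 4.5 to $(N-v)1_U$, we get
$$\sum_{Q:\,k_Q\ge1}B_Q^2\lesssim\varepsilon^{-2}+W\varepsilon^{2d+2}\lesssim\varepsilon^{-2}. \tag{4.5}$$

*Step 1: tangent plates.* Let $\mathcal I$ be the set of $Q\in\mathbb Z^n$ such that $\varepsilon Q=\nabla\gamma(x_Q)$ for some $|x_Q|<r_0/32$. Since $\nabla\gamma$ is a local diffeomorphism, $\#\mathcal I\asymp\varepsilon^{-n}$. Let $H_{z_Q}$ be the tangent plane at $X_Q=(x_Q,\gamma(x_Q))$.

Fix a nonzero $g\in C_c^\infty(0,1)$ with $g\ge0$. Fix a cutoff $\chi_0$ supported in $|x|\le r_0/8$ and equal to one on $|x|\le r_0/16$. Define
$$\phi_Q(x,y)=\chi_0(x)\,g^{(J)}\big((y-\ell_{z_Q}(x))/\varepsilon\big),\qquad Q\in\mathcal I.$$
These are plates of bounded amplitude. Concavity gives $\ell_{z_Q}(x)-\gamma(x)\ge c|x-x_Q|^2$. So for small $\varepsilon$ they are supported in $U\cap\{y\le r_0/4\}$.

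Substitute $x=x_Q+\sqrt\varepsilon\,\xi$ and $y=\ell_{z_Q}(x)+\varepsilon t$. Dominated convergence gives, uniformly in $Q$,
$$\varepsilon^{1-n/2}\int w_\varepsilon\,\partial_y^2\phi_Q=a\kappa^{J+2}\int g(t)e^{-\kappa t}dt\int e^{\kappa\,\xi\cdot D^2\gamma(x_Q)\xi/2}d\xi+o(1),$$
where $a$ and $\kappa$ are evaluated at $X_Q$. The contribution of $v$ is negligible in comparison. Therefore
$$\Big|\int u_\varepsilon\,\partial_y^2\phi_Q\Big|\gtrsim\varepsilon^{n/2-1},\qquad Q\in\mathcal I. \tag{4.6}$$

*Step 2: $T\phi_Q$ is a bounded multiple of a $(z_Q,r)$-packet, for a fixed $r>0$.* For any fixed $r$, the derivative bounds follow from Lemma 4.4.

For admissibility, suppose that $H_{z'}$ meets $\operatorname{supp}\phi_Q$ at $X=(x,y)$. Choose a unit vector $e=(e_x,e_y)$ parallel to $H_{z'}$, with its sign chosen so that $s=e_y-\nabla\gamma(x)\cdot e_x\ge0$. Then $1\le s+2|e_x|$. By concavity, for $t=r_0/2$ the point $X+te$ lies above the wall at height at least
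$$ts+ct^2|e_x|^2\ge c'.$$
It also stays a fixed distance from the other faces of $U$. Hence $H_{z'}$ passes through the center of a ball of fixed radius $c''$ contained in $U$.

Since $|\alpha_Q|\le1$, the box (4.2) for $(z',r')$ around this center lies within distance $6r'\langle\alpha'-\alpha_Q\rangle$ of it. So $r=c''/4$ works.

*Step 3: removing crowded directions.* For $R\ge1$, call $Q_0\in\mathcal I$ *good* if
$$\langle Q-Q_0\rangle\ge Rk_Q^{1/n}\qquad\text{for all }Q.$$
At most $CR^n\sum_Qk_Q\lesssim R^nW$ indices fail this test.

If $Q_0$ is good and $k_Q\ge1$, then $\langle Q-Q_0\rangle^{-M}k_Q^P\le R^{-1}\langle Q-Q_0\rangle^{-d}$, by the choice of $M$. Combining (4.1), Lemma 4.7 and (4.5) gives
$$\sum_{Q_0\text{ good}}\Big|\int N\partial_y^2\phi_{Q_0}\Big|^2\lesssim R^{-2}\sum_{Q_0}\ \sum_{Q:\,k_Q\ge1}\langle Q-Q_0\rangle^{-2d}B_Q^2\lesssim R^{-2}\varepsilon^{-2}. \tag{4.7}$$

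If $W\le c_1R^{-n}\varepsilon^{-n}$ with $c_1$ small, at least half of $\mathcal I$ is good. By (4.6), the sum in (4.7) with $u_\varepsilon$ in place of $N$ is then at least $c_2^2\varepsilon^{-2}$, where $c_2$ does not depend on $R$. The triangle inequality in $\ell^2$ and Lemma 4.5 yield
$$(c_2-C/R)\,\varepsilon^{-1}\le\Big(\sum_{Q_0\text{ good}}\Big|\int(u_\varepsilon-N)\,\partial_y^2\phi_{Q_0}\Big|^2\Big)^{1/2}\lesssim\varepsilon^{-3/2}\|u_\varepsilon-N\|_{L^2(U)} .$$
Fix $R\ge2C/c_2$. Then $\|u_\varepsilon-N\|_{L^2(U)}\gtrsim\varepsilon^{1/2}$. ∎

## 5. Examples

**Example 5.1 (reversing the flow).** Let $\Omega=\{R_1<|X-X_c|<R_2\}$ with $R_1>0$. Take $q=1$ and $b=\pm(X-X_c)/|X-X_c|^d$ on $\overline\Omega$. Both flows are transversal. The outward flow puts the layer on the convex wall, and the inward flow puts it on the concave wall. Theorem 4.2 gives the exact order of $\mathscr E(W)$.

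| | outward flow | inward flow |
|---|---|---|
| $d=2$ | $W^{-1}$ | $W^{-1/2}$ |
| $d=3$ | $W^{-1/2}$ | $W^{-1/4}$ |

**Example 5.2 (an obstacle).** The two-dimensional experiment in [4] uses $-\varepsilon\Delta u+u_x+u_y+u=f$ on the unit square. Remove the disc of radius $\frac14$ centered at $(\frac12,\frac12)$, in the spirit of Hemker's problem [6]. The point $(\frac14,\frac12)$ is then a concave regular outflow point, whose backward trajectory ends at $(0,\frac14)$. Theorem 4.1 gives $\mathscr E(W)\gtrsim W^{-1/2}$, whatever sampling locations or training method are used.

**Example 5.3 (general ridge functions do better).** On the shell of Example 5.1, let
$$w_\varepsilon=\exp\big(-(|X-X_c|^2-R_1^2)/\varepsilon\big).$$
By Proposition 4.3, an $L^2$ error of $o(\varepsilon^{1/2})$ requires $\gtrsim\varepsilon^{-(d-1)}$ ReLU neurons.

On the other hand, $e^{-t}$ can be approximated on $[0,B]$ within $\eta$ by a polynomial of degree $O\big(\sqrt{\max\{B,\ln(1/\eta)\}\ln(1/\eta)}\big)$ [17]. Every polynomial of degree $m$ on $\mathbb R^d$ is a sum of $O(m^{d-1})$ ridge functions [14]. Hence $O\big((\varepsilon^{-1}\ln\varepsilon^{-1})^{(d-1)/2}\big)$ ridge functions approximate $w_\varepsilon$ uniformly within $\varepsilon$. The concave lower bound is therefore false for ridge functions with arbitrary profiles.

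## 6. Conclusion and Future Directions

The nearly second-order rate of [4] does not extend to the curved walls studied here. For transversal flows a shallow ReLU trunk still converges uniformly in $\varepsilon$, but its best rate depends on which way the outflow wall bends. In the plane the exponent is $1$ for a strictly convex wall and $1/2$ once the wall has a concave point.

We have not determined the convex rate for $d\ge4$, or the rate for outflow walls that have saddle or flat points and no concave point. Our upper bounds do not cover flows that are tangent to the boundary somewhere, as in Example 5.2. Deeper trunks and smooth activations are also outside the scope of the lower bounds.

## 7. Appendix

### 7.1. Proof of Lemma 2.2

*(b)* For $j\ge1$, solve $b\cdot\nabla u_j+qu_j=\Delta u_{j-1}$ with zero inflow data. Transversality makes all $u_j$ smooth.

In the variables $(X',t)$, with $t=\varrho/\varepsilon$, Taylor expansion writes the operator of (1.1) as
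$$\varepsilon^{-1}(-\partial_t^2-\kappa_0\partial_t)+\sum_{i\ge1}\varepsilon^{i-1}\mathcal L_i,$$
where the coefficients of $\mathcal L_i$ are polynomials in $t$. Solve successively
$$(\partial_t^2+\kappa_0\partial_t)w_j=\sum_{i=1}^j\mathcal L_iw_{j-i},\qquad w_j(X',0)=-u_j(X'),$$
with each $w_j$ a polynomial in $t$ times $e^{-\kappa_0t}$.

The function $\tilde u=\sum_{j\le k}\varepsilon^j(u_j+\chi w_j)$ vanishes on $\partial\Omega$. Its residual has derivatives of order $i$ bounded by $C\varepsilon^{k-i}$, for $0\le i\le k$. The maximum principle gives $|u-\tilde u|\le C\varepsilon^k$. Schauder estimates on balls of radius $\varepsilon$ then give $\|u-\tilde u\|_{C^k}\le C$. Put $w=\chi\sum_{j\le k}\varepsilon^jw_j$ and $v=u-w$. Every step is linear in $f$ and uses finitely many of its derivatives.

*(a)* Carry out the same construction, with $k=1$, on a neighborhood of a thin closed tube of trajectories around the one ending at $p$. The error $u-\tilde u$ vanishes on the two ends of the tube, is bounded on its side, and has residual $O(\varepsilon)$.

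Let $\zeta\ge0$ be smooth and constant along trajectories, with $\zeta=0$ near the central trajectory and $\zeta=1$ on the side. Then $(-\varepsilon\Delta+b\cdot\nabla+q)\zeta\ge-C\varepsilon$. Since $q\ge q_0$, comparison gives $|u-\tilde u|\le C_1\zeta+C_2\varepsilon$ for suitable constants. Near $p$ we have $\zeta=0$, which proves the claim. ∎

### 7.2. Proof of Lemma 3.2

For $\phi=\partial_y^{J_0}\Phi\in\mathcal K$, define
$$G(\alpha,\beta)=(2\pi)^{-d}\int|\lambda|^n(i\lambda)^{J_0}\hat\Phi(-\lambda\alpha,\lambda)e^{i\lambda\beta}d\lambda .$$
Fourier inversion, with the substitution $\xi=-\lambda\alpha$, gives
$$\phi(x,y)=\int G(\alpha,y-\alpha\cdot x)\,d\alpha. \tag{7.1}$$

Let $M_0$ be large in terms of $d$, let $J_0=2M_0$, and take $m_0$ large. For $j\le M_0$, the $j$th $\lambda$-derivative of the factor multiplying $e^{i\lambda\beta}$ is at most
$$C|\lambda|^{n+J_0-j}\big(1+|\lambda|\langle\alpha\rangle\big)^{-(n+J_0+5)}.$$
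Its integral is $\lesssim\langle\alpha\rangle^{-M_0}$. Each derivative in $\alpha$ or $\beta$ produces a term of the same form with one more factor $\lambda$. Integration by parts in $\lambda$ therefore gives
$$|\partial^\sigma G(z)|\lesssim\langle z\rangle^{-M_0},\qquad|\sigma|\le3. \tag{7.2}$$

*(a)* Let $j=\lfloor\beta\rfloor$. Let $K(\beta,\cdot)$ be the Dirichlet Green's function of $d^2/dt^2$ on $[j,j+1]$ with pole $\beta$, extended by zero. Linear interpolation at the integers, with its exact remainder, reads
$$G(\alpha,t)=\int\Big[G(\alpha,j)(1-|t-j|)_++\partial_\beta^2G(\alpha,\beta)K(\beta,t)\Big]d\beta .$$
Let $I_z$ be the bracket evaluated at $t=y-\alpha\cdot x$. It is a combination of four neurons, with breakpoints $j-1,j,\beta,j+1$.

By (7.1) and (7.2), $\phi=\int I_z\,dz$ and $\|I_z\|_{L^2(\{|x|\le R\})}\lesssim R^{n/2}\langle z\rangle^{-M_0}$. Draw $z_1,\dots,z_k$ independently from the density $\omega(z)\propto\langle z\rangle^{-d-1}$. Then $S\phi=k^{-1}\sum_iI_{z_i}/\omega(z_i)$ is unbiased and has variance $\lesssim R^n/k$.

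*(b)* Taylor's formula and (7.1) give
$$\phi(x,y)=\int\partial_\beta^2G(z)\,(\ell_z(x)-y)_+\,dz .$$
On $\Pi$, the neuron $(\ell_z(x)-y)_+$ is supported where $|x|\lesssim\langle z\rangle$ and $|y|\lesssim\langle z\rangle^2$. So its $L^2(\Pi)$ norm and its local Lipschitz constant in $z$ grow at most like a fixed power of $\langle z\rangle$.

Substitute $z_i=\tan(\pi(s_i-\frac12))$ in each coordinate. By (7.2), for large $M_0$ the integrand times the Jacobian is a Lipschitz map from $(0,1)^d$ to $L^2(\Pi)$. Divide the cube into $m^d$ equal cells, where $m=\lfloor k^{1/d}\rfloor$. Draw one uniform point in each cell, independently, and let $S\phi$ be the resulting Riemann sum. It is unbiased, and its variance is $\lesssim m^d\cdot m^{-2d}\cdot m^{-2}\lesssim k^{-1-2/d}$. ∎

### 7.3. Proof of Lemma 4.6

We move the spectrum of $F$ into a narrow cone without changing its values on $Z$. On that cone, $T$ can be inverted by functions supported in $|x|\le r$.

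*Step 1: a multiplier equal to one on $Z$.* We claim that for every $\lambda>0$ there are numbers $c_m$ such that
$$\sum_{m\ge1}c_me^{im\lambda\beta}=1\quad\text{for }(\alpha,\beta)\in Z,\qquad\sum_{m\ge1}m^t|c_m|\le C_tk^{2t+2}\quad(t\ge0). \tag{7.3}$$
Put $\theta=1-\frac1{2k}$ and $\psi(w)=\frac{1-w}{1-\theta w}$. On the unit disc, $|\psi|\le\frac2{1+\theta}\le1+\frac1k$. On the disc $|w|\le1+\frac1{4k^2}$ we have $|1-\theta w|\ge\frac1{4k}$. Hence $|\psi'|\le8k$ and $|\psi|\le1+\frac3k$ there.

The product $\prod_{(\alpha,\beta)\in Z}\psi(we^{-i\lambda\beta})$ is thus bounded by $e^3$ on the larger disc. It equals one at $w=0$ and vanishes at each $e^{i\lambda\beta}$. Write it as $1-\sum_{m\ge1}c_mw^m$. Cauchy's estimate gives $|c_m|\le e^3(1+\frac1{4k^2})^{-m}$, and (7.3) follows.

*Step 2: shifting the spectrum.* Let $\vartheta_0$ be a Schwartz function whose Fourier transform is supported in the unit ball and equals one near $0$. For $j\ge1$, let $\vartheta_j=\vartheta_0-2^{-d}\vartheta_0(\cdot/2)$. Put
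$$\Lambda_j=2^j\Lambda,\qquad F_j=F*\big(\Lambda_j^d\vartheta_j(\Lambda_j\cdot)\big),\qquad\lambda_j=2\Lambda_j/r.$$
Then $F=\sum_{j\ge0}F_j$. Let $c_{jm}$ be given by (7.3) for $\lambda=\lambda_j$. With $D=-i\partial_\beta$, define for $s\in\mathbb Z$
$$G_s=\sum_{j\ge0}\sum_{m\ge1}c_{jm}D^s\big(e^{im\lambda_j\beta}F_j\big).$$
Each term has compact spectrum in the cone $\{(\xi,\lambda):\lambda>0,\ |\xi|\le r\lambda\}$, so negative powers of $D$ are well defined. By (7.3), $G_0=F$ on $Z$.

To estimate the series, write
$$D^s\big(e^{im\lambda_j\beta}F_j\big)=(m\lambda_j)^se^{im\lambda_j\beta}F_{jms},\qquad F_{jms}=F*\big(\Lambda_j^d\vartheta_{jms}(\Lambda_j\cdot)\big),$$
where $\hat\vartheta_{jms}(\xi,\lambda)=(1+\frac{r\lambda}{2m})^s\hat\vartheta_j(\xi,\lambda)$. For fixed $s$, these kernels form a bounded set of Schwartz functions. For $j\ge1$, all their moments vanish. Taylor's formula therefore gives
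$$|\partial^\sigma F_{jms}|\lesssim\Lambda_j^{|\sigma|}2^{-jL}\quad\text{on }\mathbb R^d.$$
Since $F$ is supported in the unit ball, we also have $|\partial^\sigma F_{jms}(z)|\le C_K(\Lambda_j\langle z\rangle)^{-K}$ for $|z|\ge2$ and every $K$.

Both $k$ and $1/r$ are at most $\Lambda$. So (7.3) gives $\sum_m|c_{jm}|(m\lambda_j)^t\lesssim\Lambda_j^{4t+2}$ for $t\ge0$. Each derivative costs at most a factor $Cm\lambda_j$, and $4(n+2d+2)+2=L-1$. Summing over $m$ and $j$, we obtain
$$|\partial^\sigma G_s|\lesssim\Lambda^{L-1}\quad\text{on }\mathbb R^d,\qquad s\le n,\ |\sigma|\le2d+2, \tag{7.4}$$
$$|\partial^\sigma G_s(z)|\le C_K(\Lambda\langle z\rangle)^{-K}\quad\text{for }|z|\ge2\text{ and all }s,\sigma,K. \tag{7.5}$$
The constants depend on $s$ and $\sigma$, of which only finitely many are used. The same bounds hold for the sums of absolute values, which justifies the termwise operations below.

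*Step 3: inverting $T$.* For a Schwartz function $G$, put
$$T^\sharp G(x,y)=(2\pi)^{-n}\int G(\alpha,y-\alpha\cdot x)\,d\alpha=(2\pi)^{-d}\int\hat G(\lambda x,\lambda)e^{i\lambda y}d\lambda .$$
If $G$ has compact spectrum in the cone above, then $T^\sharp G$ is supported in $|x|\le r$. The substitution $\xi=\lambda x$ shows that $TT^\sharp D^nG=G$. Hence $\Phi=i^{-J}T^\sharp G_{n-J}$ is supported in $|x|\le r$, and $T\partial_y^J\Phi=G_0$.

Let $\chi(y)$ be a cutoff supported in $[-10,10]$ and equal to one on $[-5,5]$. Set $\Psi=\partial_y^{J-d}(\chi\Phi)$. Property (i) follows from (7.4) and (7.5). For $\phi=\partial_y^d\Psi$ we have
$$T\phi=G_0-T\partial_y^J\big((1-\chi)\Phi\big).$$
If $|z|<3$ and $|x|\le1$, then $|\ell_z(x)|<5$. So the last term vanishes on $Z$, which proves (ii).

If $|y|\ge5$ and $|x|\le1$, then $|(\alpha,y-\alpha\cdot x)|\ge\max\{|\alpha|,|y|/\sqrt2\}>2$. So (7.5) gives $\|(1-\chi)\Phi\|_{J+L}\lesssim\Lambda^{-1}$. Lemma 4.4, together with (7.5) for $G_0$, proves (iii). Since $F$ is real, we may finally replace $\Psi$ by its real part. ∎
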